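# Coded Distributed Computing: A Short Proof of the Gap Between Random Binary and MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear job is split into $k$ tasks, encoded, and run on $n>k$ nodes with independent and identically distributed shifted-exponential run times. Jamali, Soleymani, and Mahdavifar bounded the extra average execution time incurred when a maximum distance separable (MDS) code is replaced by a uniformly random full-rank binary code with optimal decoding over $\mathbb F_2$. We give a short, self-contained proof of their two-sided bound. The upper bound adds up the waiting times of individual codewords. The lower bound holds because three binary determinants with zero sum cannot all equal one. No formula for an execution time or for a rank probability is needed. For rate $R=k/n$ and straggling parameter $\mu$, the argument places $n$ times the extra time between $1/3$ and $3$ times $1/(\mu R(n-k))$. It yields the original inequality for every integer value of its free parameter at which that inequality is true, and we identify the boundary cases in which it is not.

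## I. Introduction

Erasure codes allow a distributed computation to finish without its slowest nodes. With an $(n,k)$ MDS code, any $k$ of the $n$ results determine the output [2], and no linear code of dimension $k$ can use fewer. Binary codes are easier to apply to real-valued data, but may have to wait for further results. It is natural to ask how long this wait is.

The main theorem of Jamali, Soleymani, and Mahdavifar [1, Theorem 7] answers this question for random binary linear codes. At a fixed rate, it places the gap in normalized average execution time between the orders $1/n$ and $(\log n)/n$. The proof writes the execution time as an integral of an erasure-decoding error probability and evaluates beta integrals. It then computes the full-rank probability of a submatrix as a ratio of products, and estimates the resulting sum in two ranges. The journal version [3] follows the same route for the upper bound, with $\pm1$ matrices over the reals, an ensemble we do not treat. Polar codes are analyzed in [4].

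The same gap has recently appeared as the excess *coverage depth* of a code in DNA storage (see Remark 2). Wang and Yaakobi [5] showed that the optimal excess is bounded at constant rate, by estimating the probability that submatrices of a random matrix lose rank. Gross, Grunbaum, Bertuzzo, Yaakobi, and Ravagnani [6] counted full-rank matrices to obtain an exact expression for the ensemble considered here, and deduced a tighter bound. An upper bound of order $1/n$ is therefore already known, and our contribution is the proof.

In this work, we estimate the extra wait directly. Decoding is blocked exactly as long as some nonzero codeword is supported on the unfinished nodes, and a codeword of weight $w$ blocks it for a further mean time proportional to $1/w$. Summing over codewords bounds the wait from above (see Lemma 1). The linearity of the determinant bounds it from below (see Lemma 2). Together these give the gap within a constant factor (see Theorem 3), the inequality of [1] (see Corollary 4), and asymptotic optimality (see Corollary 5).

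Two ingredients are classical. One is the union bound over codewords, from the random-coding analysis of erasure channels that goes back to Elias [7]. Here it is applied to waiting times instead of error events. The other is the memoryless description of exponential order statistics [8], which also underlies the MDS analysis in [2]. The lower bound examines the same event as [1], namely that the first $k$ results do not suffice, but does not compute its probability.

## II. System Model

We use the model of [1]. Fix $1\le k<n$ and $\mu>0$, and put $R=k/n$ and $m=n-k$. Node $j$ finishes at time
$$
T_j=\frac1k+\frac{X_j}{\mu k},
$$
where $X_1,\dots,X_n$ are independent exponential random variables of mean one. From now on, time is measured on the scale of the $X_j$. A node that has not finished is *busy*. For $0\le r<n$, let $\tau_r$ be the instant at which the number of busy nodes drops to $r$.

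The generator matrix $\mathbf G$ is uniform among the $k\times n$ matrices of rank $k$ over $\mathbb F_2$, and is independent of the run times. Its row space is the code $\mathcal C$. The job is completed at the first time $Y$ at which the columns of the finished nodes have rank $k$ over $\mathbb F_2$. An MDS code completes the job at the $k$-th finishing time, which is $\tau_m$, and clearly $Y\ge\tau_m$.

Let $T_{\rm avg}^{\rm BRC}$ and $T_{\rm avg}^{\rm MDS}$ be the average execution times of the binary random code and of an MDS code, in the original units. The quantity to be bounded is
$$
\mathcal S\triangleq\mu R\,\bigl|nT_{\rm avg}^{\rm MDS}-nT_{\rm avg}^{\rm BRC}\bigr|=\mathbb E[Y-\tau_m].
$$

We use two properties of the model.

- **Memorylessness.** Given $\mathbf G$ and everything that has happened up to $\tau_r$, the remaining run times of the busy nodes are independent exponentials of mean one. Hence the wait until one of $w$ specified busy nodes finishes has mean $1/w$.
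- **Symmetry.** An invertible column operation permutes the matrices of rank $k$, so it preserves the distribution of $\mathbf G$.

## III. Fundamental Limits

The first lemma bounds the time still needed when $r$ nodes remain busy. We write $z^+=\max(z,0)$.

**Lemma 1.** *For $1\le r\le m$,*
$$
\mathbb E(Y-\tau_r)^+<2^{-m}A_r,\qquad\text{where}\quad A_r\triangleq\sum_{w=1}^r\binom rw\frac1w<\frac{2^{r+2}}{r+1}.
$$

*Proof.* By symmetry, all nonzero vectors of $\mathbb F_2^n$ are equally likely to be codewords. Each is therefore a codeword with probability
$$
\rho=\frac{2^k-1}{2^n-1}<2^{-m}.
$$

Call a nonzero vector *hidden* while all the nodes in its support are busy. The finished columns have rank less than $k$ exactly when some $\mathbf u\mathbf G$ with $\mathbf u\ne\mathbf 0$ vanishes on the finished nodes, that is, when some codeword is hidden. For each vector $\mathbf x$ hidden at $\tau_r$, let $W_{\mathbf x}$ be the further time for which it stays hidden. With an empty maximum read as zero,
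$$
(Y-\tau_r)^+=\max_{\mathbf x\in\mathcal C}W_{\mathbf x}\le\sum_{\mathbf x}\mathbf 1\{\mathbf x\in\mathcal C\}\,W_{\mathbf x}, \tag{1}
$$
where $\mathbf x$ ranges over the vectors hidden at $\tau_r$.

Condition on the set of busy nodes. There are $\binom rw$ hidden vectors of weight $w$. For each of them, $W_{\mathbf x}$ has mean $1/w$ and is independent of $\mathcal C$. So the right side of (1) has mean $\rho A_r$. Finally, since $1/w\le2/(w+1)$,
$$
A_r\le\sum_{w=1}^r\binom rw\frac{2}{w+1}=\frac2{r+1}\sum_{w=1}^r\binom{r+1}{w+1}<\frac{2^{r+2}}{r+1}.\qquad\blacksquare
$$

The second lemma shows that the first $k$ results are often not enough.

**Lemma 2.** *We have $\Pr(Y>\tau_m)\ge1/3$, with strict inequality if $n\ge3$.*

*Proof.* List the columns as $\mathbf g_1,\dots,\mathbf g_n$ in the order in which their nodes finish. This order is independent of $\mathbf G$, so the reordered matrix is again uniform. Put $D(\mathbf g)=\det(\mathbf g_1,\dots,\mathbf g_{k-1},\mathbf g)$, so that $Y>\tau_m$ means $D(\mathbf g_k)=0$. In $\mathbb F_2$,
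$$
D(\mathbf g_k)+D(\mathbf g_{k+1})+D(\mathbf g_k+\mathbf g_{k+1})=0,
$$
so at least one of the three terms vanishes. By symmetry they vanish with the same probability, which is therefore at least $1/3$. If $n\ge3$, all three vanish for the matrix $[\,\mathbf 0\mid\mathbf I_k\,]$, so the inequality is strict. $\blacksquare$

The two lemmas give the main result.

**Theorem 3** (Two-Sided Bound on the Gap). *For $1\le k<n$ and every integer $v$ with $0\le v<m$,*
$$
\frac1{3m}\le\mathcal S<\frac{v+2^{2-v}}{m-v+1}. \tag{2}
$$
*The first inequality is strict if $n\ge3$.*

*Proof.* Whether $Y>\tau_m$ is determined by $\mathbf G$ and the first $k$ nodes to finish. In that event the job must wait for one of the $m$ busy nodes, which takes mean time $1/m$. Thus $\mathcal S\ge\Pr(Y>\tau_m)/m$, and Lemma 2 gives the lower bound.

For the upper bound, put $r=m-v$. Between $\tau_m$ and $\tau_r$ there are $v$ waits, each of mean at most $1/(r+1)$. By Lemma 1,
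$$
\mathcal S\le\mathbb E[\tau_r-\tau_m]+\mathbb E(Y-\tau_r)^+<\frac v{r+1}+2^{-m}A_r<\frac{v+2^{2-v}}{r+1}.\qquad\blacksquare \tag{3}
$$

We now recover [1, Theorem 7] in its original form. Its parameter $v=v(n)$ is a summation limit in [1], and hence an integer.

**Corollary 4** (The Bound of Jamali, Soleymani, and Mahdavifar). *If $1\le k<n$ and $n\ge3$, then*
$$
\bigl|nT_{\rm avg}^{\rm MDS}-nT_{\rm avg}^{\rm BRC}\bigr|>\frac1{3\mu R(1-R)n}. \tag{4}
$$
*If $v$ is an integer with $0\le v\le m-2$, or if $v=m-1$ and $m\ge3$, then*
$$
\bigl|nT_{\rm avg}^{\rm MDS}-nT_{\rm avg}^{\rm BRC}\bigr|<\frac1{\mu R}\left[\frac{v}{n-k-v+1}+nR\,2^{-v}\ln(n-k-v)\right]. \tag{5}
$$
*Inequality (5) remains true with the factor $nR$ deleted.*

*Proof.* Inequality (4) is the strict lower bound in (2). For (5), put $r=m-v$ and note that $nR\ge1$.

- If $r\ge3$, use (2) and $4/(r+1)\le1<\ln r$.
- If $r=2$, use (3) and $2^{-m}A_2=\frac58\,2^{-v}<2^{-v}\ln2$.
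- If $r=1$ and $m\ge3$, the bracket in (5) equals $(m-1)/2$. Taking the parameter in (2) to be zero gives $\mathcal S<4/(m+1)\le(m-1)/2$. $\blacksquare$

**Corollary 5** (Asymptotic Optimality). *For all $1\le k<n$,*
$$
\frac1{3\mu R(1-R)n}\le nT_{\rm avg}^{\rm BRC}-nT_{\rm avg}^{\rm MDS}<\frac3{\mu R(1-R)n}.
$$
*In particular, for fixed $\mu$ and fixed $R\in(0,1)$, the gap is $\Theta(1/n)$.*

*Proof.* Theorem 3 gives $\mathcal S<3/m$: take $v=1$ if $m\ge2$, and $v=0$ if $m=1$. Now substitute $m=(1-R)n$. $\blacksquare$

This contains [1, Corollary 8], without its logarithmic factor. It also shows that for every real $v$ with $3\le v\le m-1$, the first term of (5) alone exceeds the gap.

**Remark 1.** A $0/1$ determinant that is nonzero modulo two is nonzero over the reals. The upper bounds therefore remain valid when the same matrices are used to encode and decode real-valued data. The lower bound concerns decoding over $\mathbb F_2$.

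**Remark 2.** In the coverage depth problem [5], [6], columns are drawn uniformly with replacement until they have rank $k$. New columns again appear in a uniformly random order, independent of the waits between them. When $i$ columns are unseen, the mean wait is $n/i$ draws in place of $1/i$ time units. The average excess over an MDS code is thus exactly $n\mathcal S$, which is the correspondence mentioned in Section I.

## IV. Boundary Cases

The theorem in [1] is stated for all $k$, $n$, and $0\le v\le n-k$. This section is not needed for the proofs above. It settles the cases left out of Corollary 4, and shows that the printed statement fails in all but two of them.

### A. Degenerate Parameters

If $k=n$, the right side of (4) is undefined. If $v=m$, then (5) contains $\ln0$. If $m=1$ and $v=0$, the right side of (5) is zero while the gap is positive.

For $(n,k)=(2,1)$, the first node to finish has a zero column with probability $1/3$, and the other node then takes mean time one. So $\mathcal S=1/3$, and (4) holds with equality instead of strictly.

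### B. Two Redundant Nodes

The only remaining case is $m=2$ and $v=1$, where (5) asserts that $\mathcal S<1/2$. Three vectors are hidden at $\tau_2$, and the number of codewords among them is zero, one, or three. So (1) is an equality unless all three are codewords, in which case the sum has mean $5/2$ and the maximum has mean $3/2$.

By symmetry, all pairs of distinct nonzero vectors are equally likely to lie in $\mathcal C$. The exceptional event therefore has probability $\rho\,(2^k-2)/(2^n-2)$, and
$$
\mathcal S=\frac{2^k-1}{2^{k+2}-1}\left(\frac52-\frac{2^k-2}{2^{k+2}-2}\right).
$$
This equals $5/14$ for $k=1$ and $33/70$ for $k=2$, so (5) holds in these two cases. For $k\ge3$ it exceeds $\frac7{31}\cdot\frac94=\frac{63}{124}>\frac12$, so (5) fails.

**Remark 3.** These failures of (5) come from the estimate $\sum_{i\le r}1/i<\ln r$ in [1], which is corrected to $1+\ln r$ in [3]. With $1+\ln(n-k-v)$ in place of the logarithm, (5) holds for every integer $0\le v<m$. This is immediate from (3), since $A_r<2^r$.

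## V. Conclusion

Under shifted-exponential run times, the delay of a random binary linear code relative to an MDS code is the time for which some codeword stays hidden on the last $n-k$ nodes. Bounding a maximum by a sum controls this delay from above, and one linear relation among three determinants controls it from below. These two steps prove the gap theorem of [1] wherever it holds, and determine the gap within a factor of nine for all $1\le k<n$.
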